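# Explicit and Exact Regularization Thresholds for Gaussian Belief Propagation with Nodes of Arbitrary Size

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian belief propagation (GaBP) can fail to converge on a loopy Markov graph. Kamper et al. (2020) showed that a node-regularized version with multivariate nodes, sGaBP-m, converges to the exact marginal means once its regularization parameter λ exceeds some unspecified constant. We make this constant explicit and, for a large class of models, determine it exactly. Let $S$ be the precision matrix and $D$ its block diagonal. For every $S$ and every assignment of variables to nodes, $\lambda\ge0.667\|S\|$ is sufficient, and no factor below $(\sqrt5-1)/2\approx0.618$ can replace $0.667$. If $\|S\|\ge16\|D\|$, the threshold equals the largest eigenvalue of $S/2-D$. Both results follow from one criterion: under a local condition on the squares of the couplings, sGaBP-m converges if, and only if, the damped block Jacobi iteration does. We also give an error bound that holds at every iteration and does not involve the dimension, and we prove convergence under adaptively chosen regularization.

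**Keywords:** belief propagation, Gaussian distributions, regularization, convergence threshold, Jacobi iteration

## 1. Introduction

Let $X:k\times1$ be a Gaussian vector with positive definite precision matrix $S$ and potential vector $b$, partitioned into subvectors $X_1,\dots,X_p$. Belief propagation approximates the marginals of these subvectors by passing messages on a Markov graph with one node for each subvector. We ask how much regularization is needed to make the message passing converge.

Without regularization, GaBP converges for diagonally dominant models (Weiss and Freeman, 2001) and, more generally, for walk-summable models (Malioutov et al., 2006). Kamper et al. (2019) extended the latter condition to multivariate nodes. Su and Wu (2015) gave necessary and sufficient conditions for univariate nodes, which involve the spectral radius of a matrix built from the limiting messages. Watanabe (2026) studied the fixed points of the precision equations, including those for multivariate nodes.

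Several modifications aim at convergence for arbitrary models. Johnson et al. (2009) load the diagonal until the model is walk-summable and correct the bias in an outer loop. They also describe a single-loop variant with a sufficiently small step size. Ruozzi and Tatikonda (2013) obtain convergence of the variances by reweighting, and relate their algorithm to the Jacobi and Gauss–Seidel methods. Explicit damping conditions are known for approximate message passing (Rangan et al., 2019) and for a scheme that passes messages within the trees of a partition of the graph (Ding et al., 2025). These last two results concern different algorithms from ours.

The closest work is that of Kamper et al. (2020), who extended the node regularization of Kamper et al. (2018) to multivariate nodes and called the result sGaBP-m. Their main result (Corollary 3) is that, for each model, there exists a $\lambda_0$ such that sGaBP-m converges for $\lambda>\lambda_0$. The proof expands the eigenvalues of a linear update matrix as $\lambda\to\infty$, and gives no value for $\lambda_0$. They leave open both sufficient conditions in terms of λ and guarantees for their adaptive heuristic.

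We give such conditions, and show that they are necessary for a large class of models. Our method is to write the mean updates as a damped Jacobi iteration with a correction on each edge. This representation has an energy that decreases at every iteration, even while the precisions are still changing.

The paper is organized as follows:

1. Section 2 describes the algorithm and defines square dominance.
2. Section 3 proves a necessary and sufficient condition for convergence under square dominance (Theorem 1).
3. Section 4 derives the thresholds (Theorems 2 and 3), bounds the convergence speed (Theorem 4) and treats adaptive regularization (Theorem 5).
4. Section 5 gives examples that limit how far the results can be improved.

## 2. Preliminaries

This section fixes the notation and the definitions used in the proofs.

### 2.1. Terminology

Let $S_{ij}$ be the block of $S$ belonging to nodes $i$ and $j$, and let $\mathcal N_i=\{j\ne i:S_{ij}\neq0\}$. We write $D=\operatorname{diag}(S_{11},\dots,S_{pp})$ and $\mu=S^{-1}b$. The smallest and largest eigenvalues of $S$ are $m$ and $M=\|S\|$.

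Unmarked norms are Euclidean or spectral, $\|y\|_W^2=y'Wy$, and $\rho(\cdot)$ is the spectral radius. The symbols $\preceq$ and $\prec$ denote the semidefinite order. If $W$ is block diagonal with respect to the nodes, its $i$th block is $W_i$.

### 2.2. Synchronous sGaBP-m

We allow any block-diagonal regularization matrix $\Gamma\succeq0$ and set $A=D+\Gamma$. Starting from $Q_{ij}^{(0)}=0$, $v_{ij}^{(0)}=0$ and an initial value $\mu^{(-1)}$, the updates for $n\ge0$ and $j\in\mathcal N_i$ are

$$P_i^{(n)}=A_i+\sum_{t\in\mathcal N_i}Q_{ti}^{(n)},\qquad P_{ij}^{(n)}=P_i^{(n)}-Q_{ji}^{(n)},\tag{1}$$

$$P_i^{(n)}\mu_i^{(n)}=\Gamma_i\mu_i^{(n-1)}+b_i+\sum_{t\in\mathcal N_i}v_{ti}^{(n)},\tag{2}$$

$$Q_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}S_{ij},\tag{3}$$

$$v_{ij}^{(n+1)}=-S_{ji}[P_{ij}^{(n)}]^{-1}\big(P_i^{(n)}\mu_i^{(n)}-v_{ji}^{(n)}\big).\tag{4}$$

Algorithm 1 of Kamper et al. (2020) is the case $\Gamma=\lambda I$, $\mu^{(-1)}=b$.

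We say that the *precision components converge* if all $P_i^{(n)}$ and $P_{ij}^{(n)}$ are positive definite and have positive definite limits $P_i$ and $P_{ij}$. Positivity is needed for the underlying Gaussian integrals to exist. The *frozen iteration* consists of (2) and (4) with these limits and $b=0$. It maps $(v^{(n)},\mu^{(n-1)})$ to $(v^{(n+1)},\mu^{(n)})$ through the linear update matrix $L$.

**Definition 1 (Convergence and Threshold)** *sGaBP-m converges if the precision components converge and $\mu^{(n)}\to S^{-1}b$ for all $b$ and $\mu^{(-1)}$. It converges stably if, in addition, $\rho(L)<1$. The threshold is*

$$\lambda^*=\inf\{\lambda_0\ge0:\text{sGaBP-m with }\Gamma=\lambda I\text{ converges for all }\lambda>\lambda_0\}.$$

In these terms, the argument of Kamper et al. (2020) shows that $\lambda^*<\infty$.

### 2.3. The Jacobi Iteration and Square Dominance

Put $B=A-S$. The damped block Jacobi iteration is $Ay^{(n)}=By^{(n-1)}+b$. Its convergence factor is

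$$\rho_J=\|I-A^{-1/2}SA^{-1/2}\|,$$

and $\rho_J<1$ if, and only if, $2A-S\succ0$. For $\Gamma=\lambda I$, this means $\lambda>\lambda_J$, where

$$\lambda_J=\text{the largest eigenvalue of }S/2-D.$$

For a block-diagonal $\Pi\succ0$, define the block-diagonal matrix $\Sigma$ by

$$\Sigma_i=\sum_{j\in\mathcal N_i}S_{ij}\Pi_j^{-1}S_{ji}.$$

**Definition 2 (Square Dominance)** *The pair $(S,\Gamma)$ is square dominant if there are such a $\Pi$ and a $\tau\in(0,\frac12]$ for which, with $\gamma=1-\tau+\tau^2$:*

- *(a) $\Pi+\Sigma\preceq A$;*
- *(b) $2\Sigma\prec\gamma A$;*
- *(c) either $\tau=\frac12$, or $\|\Pi_i^{-1/2}S_{ij}\Pi_j^{-1/2}\|\le\tau$ on every edge.*

*A margin is any $\eta\in(0,1)$ with $2\Sigma\preceq(1-\eta)^2\gamma A$.*

Note that $\gamma\ge\frac34$, that a margin exists by (b), and that increasing Γ preserves square dominance. Corollary 1 gives a test that does not involve Π.

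## 3. Convergence of sGaBP-m

We prove the convergence criterion in four steps:

- Section 3.1 bounds the precision components.
- Section 3.2 rewrites the mean updates as a corrected Jacobi iteration.
- Section 3.3 constructs a decreasing energy.
- Section 3.4 derives the criterion and an error bound.

### 3.1. Convergence of Precision Components

The monotonicity argument below is standard (Malioutov et al., 2006; Su and Wu, 2015). The extra term in the second bound will be used to control strong edges.

**Lemma 1** *If $\Pi+\Sigma\preceq A$, then the precision components converge, and*

$$P_i^{(n)}\succeq\Pi_i,\qquad P_{ij}^{(n)}\succeq\Pi_i+S_{ij}\Pi_j^{-1}S_{ji}.\tag{5}$$

*The bounds (5) also hold when Γ varies with $n$, provided that $\Pi+\Sigma\preceq A$ at every iteration.*

**Proof** Suppose that $Q_{ti}^{(n)}\succeq-S_{it}\Pi_t^{-1}S_{ti}$ on all edges, as is true for $n=0$. Then (1) gives (5). In particular $P_{ti}^{(n)}\succeq\Pi_t$, so (3) gives the same bound for $Q_{ti}^{(n+1)}$.

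Now let Γ be fixed. We have $Q_{ij}^{(1)}\preceq Q_{ij}^{(0)}$. If $Q_{ij}^{(n)}\preceq Q_{ij}^{(n-1)}$ on all edges, then $0\prec P_{ij}^{(n)}\preceq P_{ij}^{(n-1)}$, and hence $Q_{ij}^{(n+1)}\preceq Q_{ij}^{(n)}$. These sequences decrease and are bounded below, so they converge. The limits satisfy (5). ■

### 3.2. A Jacobi Representation of the Mean Components

Assume that the matrices in (1) are positive definite. Set $x^{(n)}=\mu^{(n)}$ for $n\ge0$, and set $x^{(-1)}=0$ regardless of $\mu^{(-1)}$. Write

$$e^{(n)}=x^{(n)}-\mu,\qquad \Delta^{(n)}=x^{(n)}-x^{(n-2)}.$$

For each directed edge, define a correction $\delta_{ji}^{(n)}$, of the same size as node $j$, by $\delta_{ji}^{(0)}=0$ and

$$P_{ji}^{(n-1)}\delta_{ji}^{(n)}=S_{ji}\big(\Delta_i^{(n)}+\delta_{ij}^{(n-1)}\big),\qquad n\ge1.\tag{6}$$

Let $g^{(n)}$ have blocks $g_i^{(n)}=\sum_{j\in\mathcal N_i}S_{ij}\delta_{ji}^{(n)}$.

**Lemma 2** *For $n\ge0$ and $n\geq 1$, respectively,*

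$$v_{ji}^{(n)}=Q_{ji}^{(n)}x_i^{(n)}-S_{ij}x_j^{(n-1)}+S_{ij}\delta_{ji}^{(n)},\tag{7}$$

$$Ae^{(n)}=Be^{(n-1)}+g^{(n)}.\tag{8}$$

*Conversely, suppose that arbitrary sequences $x^{(n)}$ and $\delta^{(n)}$ satisfy (6) for $n\ge1$ and (8) for $n\ge0$. Then $\mu^{(n)}=x^{(n)}$, $n\ge-1$, and the messages defined by (7) satisfy (2) and (4).*

**Proof** Both sides of (7) vanish at $n=0$. If (7) holds at iteration $n-1$, then by (6),

$$\begin{aligned}P_j^{(n-1)}x_j^{(n-1)}-v_{ij}^{(n-1)}&=P_{ji}^{(n-1)}x_j^{(n-1)}+S_{ji}\big(x_i^{(n-2)}-\delta_{ij}^{(n-1)}\big)\\&=P_{ji}^{(n-1)}\big(x_j^{(n-1)}-\delta_{ji}^{(n)}\big)+S_{ji}x_i^{(n)}.\end{aligned}$$

Multiplying by $-S_{ij}[P_{ji}^{(n-1)}]^{-1}$ shows that the update (4) for $v_{ji}^{(n)}$ is equivalent to (7) at iteration $n$.

Next substitute (7) into (2), written for the sequence $x^{(n)}$. The terms containing $Q$ cancel, leaving

$$A_ix_i^{(n)}=\Gamma_ix_i^{(n-1)}-\sum_{j\in\mathcal N_i}S_{ij}x_j^{(n-1)}+b_i+g_i^{(n)}.$$

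This is (8), because $A\mu=B\mu+b$. Both steps are equivalences, which gives the converse. ■

The same computation applies in two other settings. If Γ varies with $n$, then (8) holds with the matrices $A$ and $B$ of iteration $n$.

In the frozen iteration with an arbitrary start, $v_{ji}^{(1)}$ and $Q_{ji}x_i^{(1)}$ lie in the column space of $S_{ij}$. We may therefore choose $\delta^{(1)}$ to satisfy (7) and use (6) for $n\ge2$. Then (7) and (8) hold for $n\ge1$. The converse also holds for the frozen iteration.

### 3.3. An Energy for the Mean Components

Define

$$N_n=\sum_i\sum_{j\in\mathcal N_i}\|\delta_{ji}^{(n)}\|_{\Pi_j}^2.$$

The Cauchy–Schwarz inequality gives, for every vector $y$,

$$|y'g^{(n)}|\le\|y\|_\Sigma\sqrt{N_n}.\tag{9}$$

**Lemma 3** *Under conditions (a) and (c) of Definition 2, for $n\ge1$,*

$$(\Delta^{(n)})'g^{(n)}\ge\gamma N_n+\frac\tau2(N_n-N_{n-1}).\tag{10}$$

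**Proof** Fix a directed edge and put

$$u=\|\delta_{ji}^{(n)}\|_{\Pi_j},\qquad w=\|\delta_{ij}^{(n-1)}\|_{\Pi_i},\qquad t=\|S_{ij}\delta_{ji}^{(n)}\|_{\Pi_i^{-1}}.$$

Multiply (6) by $(\delta_{ji}^{(n)})'$. Using (5) and $tw\le t^2/(2\tau)+\tau w^2/2$, we obtain

$$(\Delta_i^{(n)})'S_{ij}\delta_{ji}^{(n)}\ge u^2+t^2-tw\ge u^2-\Big(\frac1{2\tau}-1\Big)t^2-\frac\tau2w^2.$$

We have $(\frac1{2\tau}-1)t^2\le(\frac\tau2-\tau^2)u^2$: both sides vanish if $\tau=\frac12$, and otherwise $t\le\tau u$ by (c). The right-hand side of the display is therefore at least $\gamma u^2+\frac\tau2(u^2-w^2)$. Summing over directed edges gives (10). ■

Now set

$$E_n=\tfrac12\|e^{(n)}\|_A^2+\tfrac12\|e^{(n-1)}\|_A^2-(e^{(n)})'Be^{(n-1)},$$

$$V_n=E_n+\frac\tau2N_n,\qquad F_n=\tfrac12\|\Delta^{(n)}\|_A^2+\gamma N_n.$$

Two-step energies such as $E_n$ are classical for three-level difference schemes (Samarskii, 2001) and for synchronous neural networks (Marcus and Westervelt, 1989). The added term in $V_n$ accounts for the messages.

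**Lemma 4** *If $(S,\Gamma)$ is square dominant with margin η, then $V_{n-1}-V_n\ge\eta F_n$ for $n\ge1$.*

**Proof** Since $B$ is symmetric, (8) gives

$$E_n-E_{n-1}=(\Delta^{(n)})'\Big[\tfrac12A(e^{(n)}+e^{(n-2)})-Be^{(n-1)}\Big]=(\Delta^{(n)})'g^{(n)}-\tfrac12\|\Delta^{(n)}\|_A^2.$$

Together with (10), this yields $V_n-V_{n-1}\le2(\Delta^{(n)})'g^{(n)}-F_n$. By (9) and the definition of η,

$$2(\Delta^{(n)})'g^{(n)}\le2(1-\eta)\sqrt{\tfrac12\|\Delta^{(n)}\|_A^2}\,\sqrt{\gamma N_n}\le(1-\eta)F_n.\qquad■$$

### 3.4. Overall Convergence

**Theorem 1** *Let $(S,\Gamma)$ be square dominant with margin η. Then sGaBP-m converges if, and only if, $2A-S\succ0$. More precisely:*

1. *If $2A-S\succ0$, then sGaBP-m converges stably, and for all $n\ge0$,*

$$\|\mu^{(n)}-\mu\|_A^2\le\frac{\|\mu^{(0)}-\mu\|_A^2+\|\mu\|_A^2}{1-\rho_J}\Big(1+\tfrac45\eta(1-\rho_J)\Big)^{-\lfloor n/2\rfloor}.\tag{11}$$

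2. *Otherwise, with $\mu^{(-1)}=0$, the means fail to converge to $S^{-1}b$ for every $b$ outside a proper subspace.*

**Proof** The precision components converge by Lemma 1.

*Part 1.* Put

$$G=\begin{bmatrix}A&-B\\-B&A\end{bmatrix},\qquad y=\begin{bmatrix}e^{(n)}\\e^{(n-1)}\end{bmatrix}.$$

Then $2E_n=y'Gy$ and

$$(1-\rho_J)\operatorname{diag}(A,A)\preceq G\preceq(1+\rho_J)\operatorname{diag}(A,A).$$

For $n\ge1$, (8) shows that the two blocks of $Gy$ are $g^{(n)}$ and $g^{(n+1)}-A\Delta^{(n+1)}$. Since $2E_n=(Gy)'G^{-1}(Gy)$,

$$2(1-\rho_J)E_n\le\|g^{(n)}\|_{A^{-1}}^2+\big(\|g^{(n+1)}\|_{A^{-1}}+\|\Delta^{(n+1)}\|_A\big)^2.$$

By (9) and (b), $\|g^{(n)}\|_{A^{-1}}^2\le\gamma N_n/2$. Using $(u+w)^2\le\frac52(2u^2+\frac12w^2)$, we bound the right-hand side by $\frac12F_n+\frac52F_{n+1}$. Also $\frac\tau2N_n\le\frac13F_n$. Lemma 4 now gives

$$V_{n+1}\le V_n\le\frac{5(F_n+F_{n+1})}{4(1-\rho_J)}\le\frac{5(V_{n-1}-V_{n+1})}{4\eta(1-\rho_J)}.$$

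Hence $V_n\le V_0\big(1+\frac45\eta(1-\rho_J)\big)^{-\lfloor n/2\rfloor}$.

Minimizing $E_n$ over $e^{(n-1)}$ gives

$$2V_n\ge(e^{(n)})'(A-BA^{-1}B)e^{(n)}\ge(1-\rho_J^2)\|e^{(n)}\|_A^2.$$

On the other hand, $2V_0=2E_0\le(1+\rho_J)(\|e^{(0)}\|_A^2+\|\mu\|_A^2)$. This proves (11).

For the frozen iteration with an arbitrary start, the same argument, begun one step later, gives $V_n\to0$. Thus $x^{(n)}\to0$ and $\delta^{(n)}\to0$, and $v^{(n)}\to0$ by (7). Therefore $\rho(L)<1$.

*Part 2.* There are $\omega\ge2$ and $u$ with $Su=\omega Au$ and $\|u\|_A=1$. Take $b=Su$ and $\mu^{(-1)}=0$. Then $e^{(-1)}=-u$ and $e^{(0)}=(\omega-1)u$, so

$$V_0=\tfrac12\big(1-(\omega-1)^2\big)\le0.$$

Suppose that $e^{(n)}\to0$. Then $E_n\to0$. Since $E_n\le V_n\le0$ and $V_n$ is nonincreasing, every $V_n$ is zero. Lemma 4 forces $\Delta^{(n)}=0$ for all $n\geq1$, so $e^{(n)}=-u$ for all odd $n$. This is a contradiction.

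The error is linear in $b$, so the vectors $b$ for which it tends to zero form a proper subspace. ■

**Corollary 1** *Let $R_{ij}=A_i^{-1/2}S_{ij}A_j^{-1/2}$ for $i\neq j$, and put*

$$\sigma^2=\max_i\Big\|\sum_{j\in\mathcal N_i}R_{ij}R_{ij}'\Big\|,\qquad\varepsilon=\max_{i\ne j}\|R_{ij}\|.$$

*If $\sigma^2<\frac{15}{64}$ or $\sigma^2+\varepsilon^2\le\frac14$, then $(S,\Gamma)$ is square dominant. Hence sGaBP-m converges if, and only if, the Jacobi iteration does.*

**Proof** For $\Pi=\theta A$ we have $\Sigma\preceq(\sigma^2/\theta)A$. In the first case, take $\theta=\frac58$ and $\tau=\frac12$, so that $\Sigma\prec\frac38A$.

In the second case we may assume $\varepsilon>0$. Take $\theta=\frac12+\varepsilon$ and $\tau=\varepsilon/\theta\le\frac12$, so that (c) holds. Then $\Sigma\preceq(\frac12-\varepsilon)A$, which gives (a). Condition (b) follows from $1-2\varepsilon<1-\tau<\gamma$. ■

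For stable convergence, the Jacobi condition is necessary even without square dominance. The proof is in Appendix A.

**Proposition 1** *If the precision components converge and $2A-S$ is not positive definite, then $L$ has a real eigenvalue that is at most $-1$.*

## 4. The Degree of Regularization

We now use Theorem 1 to select λ. Multiplying $S$, Γ and $b$ by a common positive constant leaves the means and the spectrum of $L$ unchanged, so we may normalize $M=1$ in proofs. In that case $S^2\preceq S$, and

$$\sum_{j\in\mathcal N_i}S_{ij}S_{ji}=(S^2)_{ii}-S_{ii}^2\preceq S_{ii}-S_{ii}^2\preceq\tfrac14I.\tag{12}$$

### 4.1. The Threshold

**Theorem 2** *For every $S\succ0$ and every assignment of variables to nodes:*

1. *The precision components converge if $\Gamma\succeq\frac{\sqrt5-1}2MI$.*
2. *sGaBP-m converges stably if $\Gamma\succeq0.667MI$. Moreover, $\lambda_J\le\lambda^*\le0.667M$.*
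3. *If $M\ge16\|D\|$, then $\lambda^*=\lambda_J$. In this case sGaBP-m with $\Gamma=\lambda I$, $\lambda\ge0$, converges stably if, and only if, $\lambda>\lambda_J$.*

**Proof** Let $M=1$, $\Pi=\theta I$ and $\tau=\frac12$. By (12), conditions (a) and (b) hold for $\Gamma\succeq\lambda I$ provided that, respectively,

$$\lambda\ge\varphi(s):=\theta+\frac{s(1-s)}\theta-s,\qquad\lambda>\psi(s):=\frac{8s(1-s)}{3\theta}-s$$

for every eigenvalue $s$ of $D$. Maximizing these quadratics gives

$$\max\varphi=\theta+\frac{(1-\theta)^2}{4\theta},\qquad\max\psi=\frac{(8-3\theta)^2}{96\theta}.$$

*Part 1.* For $\theta=1/\sqrt5$ we have $\max\varphi=(\sqrt5-1)/2$. Apply Lemma 1.

*Part 2.* For $\theta=0.6005$ we have $\max\varphi<0.66695$ and $\max\psi<0.66649$. If $\Gamma\succeq0.667I$, then also $2A-S\succ0$, and Theorem 1 applies.

For the lower bound, suppose that $\lambda_J>0$. It suffices to show failure at $\lambda=\lambda_J$, and we may assume that the precision components converge there. Choose $u\ne0$ with $Su=2Au$ and put $b=Su$. Let $x^{(n)}=2u$ for even $n$ and $x^{(n)}=0$ for odd $n$.

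This sequence satisfies (6) and (8) with $\delta=0$, and (7) gives $v^{(0)}=0$. By the converse in Lemma 2, it is the sequence of means produced from $\mu^{(-1)}=0$. It does not converge.

*Part 3.* Take $\theta=\frac5{16}$. Both φ and ψ increase on $[0,\frac1{16}]$, and both equal $\frac7{16}$ at $s=\frac1{16}$. Square dominance therefore holds for all $\lambda>\frac7{16}$. Since $\lambda_J\ge\frac12-\|D\|\ge\frac7{16}$, Theorem 1 gives stable convergence for all $\lambda>\lambda_J$. Part 2 then gives $\lambda^*=\lambda_J$, and Proposition 1 excludes stable convergence for $\lambda\le\lambda_J$. ■

Our nonconvergent runs start from $\mu^{(-1)}=0$, whereas Kamper et al. (2020) implement $\mu^{(-1)}=b$. If the zero start fails, then by linearity at most one value of $c$ makes the start $cb$ succeed for all $b$. Thus their implementation fails on the rescaled problem $(cS,c\lambda)$ for all but at most one $c>0$. All our convergence statements hold for every $\mu^{(-1)}$.

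To bound $\lambda^*$ from below when $M<16\|D\|$, we use a second obstruction.

**Lemma 5** *Suppose that the graph has an edge, that $A=aI$, and that $\sum_{t\in\mathcal N_i\setminus j}S_{it}S_{ti}\succeq cI$ for all $i$ and $j\in\mathcal N_i$, where $c>0$. If $a<2\sqrt c$, then some $P_{ij}^{(n)}$ is not positive definite.*

**Proof** Otherwise, let $\pi_n>0$ be the largest eigenvalue among the matrices $P_{ij}^{(n)}$. By (1) and (3),

$$\pi_{n+1}\le a-c/\pi_n\le\pi_n-(2\sqrt c-a),$$

which cannot hold for all $n$. ■

The next theorem assumes $D=I$. After the change of variables $X_i\mapsto S_{ii}^{1/2}X_i$, it also covers any $S$ with regularization $\Gamma=\lambda D$.

**Theorem 3** *Let $D=I$ and $r=\max_{i\ne j}\|S_{ij}\|$. Let $s_-^2$ and $s_+^2$ be the smallest and largest eigenvalues among the matrices $\sum_{j\in\mathcal N_i}S_{ij}S_{ji}$. Then*

$$1+\lambda^*\ge\max\Big\{1,\ \frac M2,\ s_+,\ 2\sqrt{\max(s_-^2-r^2,0)}\Big\},$$

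$$1+\lambda^*\le\max\Big\{1,\ \frac M2,\ \min\Big(\frac{8s_+}{\sqrt{15}},\ 2\sqrt{s_+^2+r^2}\Big)\Big\}.$$

**Proof** Put $a=1+\lambda$. The Jacobi condition is $a>M/2$. The upper bound is Corollary 1 with $\sigma=s_+/a$ and $\varepsilon=r/a$.

For the lower bound, Theorem 2 gives $1+\lambda^*\ge M/2$. If $a\le s_+$, then $P_i^{(1)}=aI-a^{-1}\sum_{j\in\mathcal N_i}S_{ij}S_{ji}$ is not positive definite for some $i$. The last term comes from Lemma 5 with $c=s_-^2-r^2$. ■

The two bounds always agree within a factor of $8/\sqrt{15}<2.07$. Their difference tends to zero when $r\to0$ and $s_+-s_-\to0$. For such homogeneous models with many weak edges, $1+\lambda^*=\max\{1,M/2,2s_+\}+o(1)$.

### 4.2. Convergence Speed

Consider $\lambda=M$, with $\Pi=MI$ and $\tau=\frac12$. By (12), $\Sigma\preceq D$, which gives (a). Since $s(1-s)\le0.18(1+s)$ for all $s$, we also have $\Sigma\preceq0.18A$, so $\eta=0.3$ is a margin. Finally, $S\preceq A\preceq2MI$ gives $1-\rho_J\ge1/(2\kappa)$, where $\kappa=M/m$.

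The bound (11) therefore decays at least as fast as $(1+0.12/\kappa)^{-\lfloor n/2\rfloor}$. From the start $\mu^{(-1)}=0$, relative error ζ is reached in $O(\kappa\log(\kappa/\zeta))$ iterations, with an absolute implied constant.

Corollary 2 of Kamper et al. (2020) states that $\rho(L)=1-m/\lambda+O(\lambda^{-2})$, with an unspecified remainder that depends on the model. The following explicit version is proved in Appendix A.

**Theorem 4** *If $\Gamma=\lambda I$ with $\lambda\ge5M$, then*

$$\frac m{\lambda+2M}\le1-\rho(L)\le\frac m{\lambda-M}.$$

### 4.3. Heuristic Regularization

Suppose that iteration $n$ of (1)–(4) uses a block-diagonal matrix $\Gamma^{(n)}$, which may depend on the earlier iterates in any way. The precision components need not converge in this setting. For the means we have the following result, proved in Appendix B.

**Theorem 5** *Suppose that $\Gamma^{(n)}\succeq MI$ for all $n\geq0$, and put $\lambda_n=\|\Gamma^{(n)}\|$. Then all the matrices in (1) are positive definite, and*

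$$\|\mu^{(n)}-\mu\|_S^2\le\Big(\|\mu^{(0)}-\mu\|_S^2+M\|\mu^{(0)}\|^2\Big)\prod_{l=1}^n\Big(1+\frac m{27\lambda_l}\Big)^{-1}.$$

*In particular, $\mu^{(n)}\to\mu$ whenever $\sum_n1/\lambda_n=\infty$.*

The heuristic of Kamper et al. (2020, Section 4.4) changes λ by at most a fixed step α per iteration. Hence $\lambda_n$ grows at most linearly and $\sum_n1/\lambda_n=\infty$. If λ is prevented from falling below $M$, the means produced by the heuristic therefore converge to μ for every α.

## 5. Examples

All three examples use univariate nodes.

### 5.1. Comparison with Walk-summability

Let $C$ be a symmetric conference matrix: it has zero diagonal, off-diagonal entries $\pm1$, and $C^2=(k-1)I$. Such a matrix exists whenever $k-1$ is a prime congruent to 1 modulo 4 (Paley, 1933). Take $S=I+tC/\sqrt{k-1}$ with $\frac12<t<1$. Theorem 3 gives

$$2t\sqrt{1-\tfrac1{k-1}}\le1+\lambda^*\le2t\sqrt{1+\tfrac1{k-1}}.$$

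In contrast, $S+\lambda I$ is walk-summable only when $1+\lambda$ exceeds the spectral radius of the entrywise absolute value of $S-I$, which is $t\sqrt{k-1}$. This is the loading used by Johnson et al. (2009). It is also what Theorem 2 of Kamper et al. (2020) requires for the precision components alone. It grows like $\sqrt k$, while the true threshold stays bounded.

Now take $\lambda=0$, $t$ slightly above $\frac12$ and $k$ large. The Jacobi iteration converges, but sGaBP-m does not, by Lemma 5. Since $\sigma^2+\varepsilon^2=t^2k/(k-1)$, the constant $\frac14$ in Corollary 1 cannot be increased.

### 5.2. The Factor $(\sqrt5-1)/2$

Let $U$ be a Hadamard matrix of order $k=2^l$. Let $\xi_1,\dots,\xi_k$ be independent Bernoulli variables with mean $d=(5-\sqrt5)/10$. Then $S_0=k^{-1}U\operatorname{diag}(\xi)U'$ is an orthogonal projection with constant diagonal $d_k$ and expectation $dI$.

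By Hoeffding's inequality, each entry differs from its mean by more than $k^{-1/3}$ with probability at most $2\exp(-2k^{1/3})$. For large $k$ we can therefore fix an outcome in which no entry does so.

Put $S=S_0+I/k$, so that $M=1+1/k$. The squared off-diagonal entries of each row sum to $d_k(1-d_k)$. Lemma 5 applies with $a=\lambda+d_k+1/k$ and $c=d_k(1-d_k)-k^{-2/3}$. For any fixed

$$\lambda<2\sqrt{d(1-d)}-d=\frac{\sqrt5-1}2,$$

the precision components fail to converge when $k$ is large. Thus the factor in Part 1 of Theorem 2 is optimal, and the factor in Part 2 exceeds the optimal one by less than 8%.

### 5.3. Diagonal Dominance Is Not Enough

Let $S$ be the $3\times3$ matrix with diagonal entries $1.1$ and off-diagonal entries $1$, and let $\lambda=0.91$. Then $S+\lambda I$ is strictly diagonally dominant and $2A-S\succ0$.

With $a=2.01$, the limit $P_{ij}$ is the larger root of $\pi=a-1/\pi$, and $P_i=\sqrt{a^2-4}$. The matrix $L$ has order 9 and trace $3\lambda/P_i>13.5$, so $\rho(L)>1.5$. Square dominance in Part 1 of Theorem 1 therefore cannot be replaced by diagonal dominance or walk-summability of $S+\Gamma$.

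## 6. Conclusion and Further Research

We showed that, under square dominance, sGaBP-m converges exactly when the damped block Jacobi iteration does. This replaces the unspecified constant of Kamper et al. (2020) by $0.667\|S\|$ for all models, and by the exact value $\lambda_J$ when $\|S\|\ge16\|D\|$. The same representation gave explicit convergence rates and a guarantee for adaptive regularization that is bounded below by $\|S\|$.

We have not determined the best universal factor for the full algorithm, which lies between $(\sqrt5-1)/2$ and $0.667$. Asynchronous schedules and the accuracy of the posterior precisions also remain to be studied.

## Appendix A. Proofs of Proposition 1 and Theorem 4

Assume that the precision components converge. For complex $z$, define linear maps $J$ and $C(z)$ by

$$(Jx)_{ji}=S_{ji}x_i,\qquad(C(z)\delta)_{ji}=P_{ji}\delta_{ji}-zS_{ji}\delta_{ij}.$$

When $C(z)$ is invertible, put $K(z)=J'C(z)^{-1}J$ and

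$$H(z)=A-zB-(1-z^2)K(z)=zS+(1-z)\big[A-(1+z)K(z)\big].\tag{13}$$

For real $z$, the matrix $H(z)$ is real and symmetric. The following reduction from edges to nodes is of Ihara–Bass type; see Watanabe and Fukumizu (2009) for its use in belief propagation.

**Lemma 6** *If $z\ne0$ and $C(z)$ is invertible, then $1/z$ is an eigenvalue of $L$ if, and only if, $H(z)$ is singular.*

**Proof** Start the frozen iteration at an eigenvector, so that $x^{(n)}=z^{-n}x$ and $v^{(n)}=z^{-n}v$ for $n\ge0$. By (7), $z^nS_{ij}\delta_{ji}^{(n)}$ is constant for $n\ge1$. By (6), it follows that $\delta^{(n)}=z^{-n}\delta$ for $n\ge2$. Equations (6) and (8) become

$$C(z)\delta=(1-z^2)Jx,\qquad Ax=zBx+J'\delta,$$

so $H(z)x=0$. Here $x\ne0$, since otherwise $\delta=0$, $v=0$ and the eigenvector would vanish.

Conversely, let $H(z)x=0$ with $x\ne0$, and define δ by the first equation above. By the converse in Lemma 2, the sequences $z^{-n}x$ and $z^{-n}\delta$ give a nonzero solution of the frozen iteration that is proportional to $z^{-n}$. ■

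### A.1. Proof of Proposition 1

The matrix $C(z)$ is a direct sum of the edge matrices

$$\begin{bmatrix}P_{ji}&-zS_{ji}\\-zS_{ij}&P_{ij}\end{bmatrix}.$$

For $z\in[-1,0]$ these are positive definite, because the Schur complement is $P_{ij}+z^2Q_{ji}\succeq P_i\succ0$. Hence $H$ is continuous on $[-1,0]$.

We have $H(0)=\operatorname{diag}(P_1,\dots,P_p)\succ0$, while $H(-1)=2A-S$ is not positive definite. Thus $H(z)$ is singular for some $z\in[-1,0)$, and Lemma 6 applies. ■

### A.2. Proof of Theorem 4

Let $M=1$. By (12), Lemma 1 applies with $\Pi=2I$. For complex δ and $|z|\le\sqrt2$, (5) gives

$$\operatorname{Re}\delta^*C(z)\delta\ge\sum_i\sum_{j\in\mathcal N_i}\Big(2\|\delta_{ji}\|^2+\tfrac12\|S_{ij}\delta_{ji}\|^2-\sqrt2\,\|S_{ij}\delta_{ji}\|\,\|\delta_{ij}\|\Big)\ge\|\delta\|^2.$$

Thus $C(z)$ is invertible and $\|C(z)^{-1}\|\le1$. Since $\|J\|^2\le\frac14$ by (12), we obtain $\|(1+z)K(z)\|\le1$.

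*Upper bound on $\rho(L)$.* Put $\Lambda=\lambda+2$. As $1/\sqrt2<1-m/\Lambda$, we need only consider eigenvalues $w$ with $|w|\ge1/\sqrt2$. Let $x$ be a unit null vector of $H(z)$, where $z=1/w$. By (13), $w=1-s/h$, where

$$s=x^*Sx\in[m,1],\qquad h=x^*[A-(1+z)K(z)]x.$$

The number $h$ lies in a disc of radius 1 centered at a point of $[\lambda,\lambda+1]$. The set $\{y\in\mathbb C:|y-s|\le(1-s/\Lambda)|y|\}$ is the disc with diameter $[s\Lambda/(2\Lambda-s),\Lambda]$. This diameter contains $[\lambda-1,\lambda+2]$, so the second disc contains the first. Therefore $|w|\le1-s/\Lambda\le1-m/\Lambda$.

*Lower bound on $\rho(L)$.* Put $w_0=1-m/(\lambda-1)\ge\frac34$ and $z_0=1/w_0<\sqrt2$. Then $H(1)=S\succ0$, whereas

$$H(z_0)\preceq z_0S-(z_0-1)(\lambda-1)I=z_0(S-mI)$$

is not positive definite. Hence $H(z)$ is singular for some $z\in(1,z_0]$, and $\rho(L)\ge w_0$. ■

## Appendix B. Proof of Theorem 5

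Let $M=1$, $\Pi=I$, $\tau=\frac12$ and $A^{(n)}=D+\Gamma^{(n)}$. By (12), $\Sigma\preceq D-D^2\preceq\frac14I$, so $\Pi+\Sigma\preceq A^{(n)}$. Thus (5) holds, and with it (10).

Put $u_n=x^{(n)}-x^{(n-1)}$ and $f_n=\frac12\|e^{(n)}\|_S^2$. For $n\ge1$, (8) reads $A^{(n)}u_n=g^{(n)}-Se^{(n-1)}$. Hence

$$f_n-f_{n-1}=u_n'g^{(n)}-u_n'\big(A^{(n)}-\tfrac12S\big)u_n.$$

Since $\Delta^{(n)}=u_n+u_{n-1}$, (10) gives

$$\tfrac18(N_n-N_{n-1})\le\tfrac12(u_n+u_{n-1})'g^{(n)}-\tfrac38N_n.$$

By (9), $y'g^{(n)}\le\frac32\|y\|_\Sigma^2+\frac16N_n$ for every $y$. Add the last two displays and apply this with $y=u_n$ and $y=u_{n-1}$. For

$$W_n=f_n+\tfrac18N_n+\tfrac34\|u_n\|_\Sigma^2,$$

we obtain

$$W_{n-1}-W_n\ge u_n'\big(A^{(n)}-\tfrac12S-3\Sigma\big)u_n+\tfrac1{24}N_n.$$

Now $3\Sigma-D\preceq2D-3D^2\preceq\frac13I$ and $D\preceq I\preceq\Gamma^{(n)}$. Therefore

$$A^{(n)}-\tfrac12S-3\Sigma\succeq\Gamma^{(n)}-\tfrac56I\succeq\tfrac1{12}A^{(n)},$$

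and

$$W_{n-1}-W_n\ge\tfrac1{12}\|u_n\|_{A^{(n)}}^2+\tfrac1{24}N_n.\tag{14}$$

To bound $W_n$ itself, note that $Se^{(n)}=g^{(n)}-(A^{(n)}-S)u_n$. We have $0\preceq A^{(n)}-S\preceq A^{(n)}\preceq2\lambda_nI$, and (9) gives $\|g^{(n)}\|^2\le N_n/4$. Hence

$$f_n\le\frac{\|Se^{(n)}\|^2}{2m}\le\frac1m\Big(\tfrac14N_n+2\lambda_n\|u_n\|_{A^{(n)}}^2\Big).$$

Using $m\le1\le\lambda_n$, $\Sigma\preceq\frac14A^{(n)}$ and (14), we conclude that

$$W_n\le\frac{\lambda_n}m\Big(\tfrac38N_n+\tfrac{35}{16}\|u_n\|_{A^{(n)}}^2\Big)\le\frac{27\lambda_n}m(W_{n-1}-W_n).$$

Thus $W_n\le W_{n-1}\big(1+m/(27\lambda_n)\big)^{-1}$. The theorem follows, because $\|e^{(n)}\|_S^2\le2W_n$ and $2W_0\le\|e^{(0)}\|_S^2+\frac38\|\mu^{(0)}\|^2$. ■
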